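# On-line orthogonal series identification of Hammerstein systems and Zalcwasser's problem for convex sequences

Claude

*Autonomous unpublished manuscript*

A square integrable non-linearity in a stable Hammerstein system with independent, identically distributed inputs and white output noise is recovered on line. The $i$th observation is expanded up to a non-decreasing order $N(i)$ and then discarded. For $N(n)/n\to0$, the trigonometric algorithm is consistent almost everywhere for every input density and characteristic exactly when the arithmetic means of the Fourier sums of orders $N(1),\dots,N(n)$ converge almost everywhere for every integrable function. The question of which sequences have this property goes back to Zalcwasser (1936). It is proved that every convex sequence increasing to infinity has it, whatever its growth, for both the trigonometric and the Hermite series. For general non-decreasing sequences, one counting function yields a sufficient condition and, in the trigonometric case, a weaker necessary one. The admissible size of a perturbation of a power sequence is also determined.

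## 1. Introduction

Greblicki (1989) recovered the non-linearity of a Hammerstein system as a ratio of two empirical orthogonal series. His proof of pointwise consistency uses the Carleson–Hunt theorem, so the input density must belong to $L_p$ with $p>1$.

Some such restriction is unavoidable for partial sums. A recent preprint (OpenAI 2026) claims convergence in $L\log L$, but divergence occurs in every class $L\varphi(L)$ with $\varphi(x)=o(\sqrt{\log x})$ (Gabdullin 2026). No subsequence of partial sums fixed in advance converges for all integrable functions (see Konyagin 2005).

Greblicki also pointed out that his estimate is stored as a short list of coefficients. When data keep arriving, however, every new coefficient requires the old observations. This is avoided by the sequential form of the estimate, due to Rutkowski (1980), in which the $i$th observation is expanded only up to order $N(i)$. The expectation is then a mean of partial sums,

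$$\frac1n\sum_{i=1}^n S_{N(i)}t ,$$

and such means may converge when the sums themselves do not.

Zalcwasser (1936) asked how sparse the orders can be if these means are to converge almost everywhere for every integrable $t$. The case $N(i)=i$ is Lebesgue's theorem, and Zalcwasser treated $N(i)=i^2$. For continuous functions and uniform convergence, a convex sequence works if and only if $\log N(i)=O(\sqrt i)$. Belinsky (1997) found a sequence of growth about $\exp(i^{1/3})$ that works in $L_1$, and conjectured that the same criterion governs convex sequences there. The closest earlier result is that of Gát (2019), where this history is reviewed. He proved convergence for all lacunary sequences, so the growth condition is not necessary. General convex sequences were not covered, even under that condition.

We prove that **every convex sequence increasing to infinity works** (Theorems 3 and 4). For other non-decreasing sequences, we measure the crowding of the orders by a counting function $Q(\varepsilon)$. In the trigonometric case, $\int_0^1\sqrt{Q(\varepsilon)}\,d\varepsilon<\infty$ is sufficient and finiteness of $Q$ is necessary (Theorem 2). Thus $Q(\varepsilon)=O(\varepsilon^{-p})$ suffices for $p<2$, and we show that it does not for $p=2$. Under the usual bounds on the growth of $N(n)$, these results give consistency of the on-line algorithms with no $L_p$ assumption on the density.

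Several ideas are borrowed. Estimating the bad part of a Calderón–Zygmund decomposition in $L_2$ goes back to Fefferman (1970). Gát used orthogonality between contributions of widely separated orders. Moving finitely many frequency bands into the good part is in the spirit of Nazarov *et al.* (2010). The proof of necessity uses random point masses, as in Kahane (1985).

## 2. The identified system

The system is in its stationary regime and obeys

$$X_{n+1}=AX_n+b\,m(U_n),\qquad Y_n=c^TX_n+Z_n .$$

The inputs $U_n$ are independent with a common density $f$, and $Em^2(U_0)<\infty$. The matrix $A$ is asymptotically stable and $\alpha=c^Tb\ne0$. The noise $\{Z_n\}$ is independent of the input. Its terms are uncorrelated, with zero mean and a common finite variance. No symmetry of $f$ or $m$ is assumed.

We have

$$Y_{i+1}=\mu(U_i)+\xi_i, \tag{1}$$

where $\mu=\alpha m+c^TA\,EX_0$ and $\xi_i=c^TA(X_i-EX_i)+Z_{i+1}$. The variable $\xi_i$ has zero mean and is independent of $U_i$, and the covariances of $\{\xi_i\}$ are absolutely summable. We estimate $\mu$, which is $m$ up to a scale and a shift. Put $g=\mu f\in L_1$.

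Throughout, $\{N(i)\}$ is a non-decreasing unbounded sequence of non-negative integers. The letter $C$ denotes constants that may change from line to line.

## 3. The trigonometric series algorithm

Here $f$ vanishes outside $[-\pi,\pi]$. Let

$$K_N(v,u)=\frac{\sin\left((N+\frac12)(u-v)\right)}{2\pi\sin\frac{u-v}2},\qquad S_Nt(u)=\int_{-\pi}^{\pi}K_N(v,u)t(v)\,dv .$$

The algorithm is $\hat\mu=\hat g/\hat f$, taken as zero where $\hat f=0$, with

$$\hat g(u)=\frac1n\sum_{i=1}^nY_{i+1}K_{N(i)}(U_i,u),\qquad \hat f(u)=\frac1n\sum_{i=1}^nK_{N(i)}(U_i,u). \tag{2}$$

It keeps $4N(n)+2$ coefficients and uses each observation once. Clearly $E\hat g=M_ng$ and $E\hat f=M_nf$, where

$$M_nt=\frac1n\sum_{i=1}^nS_{N(i)}t .$$

We call $\{N(i)\}$ *summing* if $M_nt\to t$ almost everywhere for every $t\in L_1[-\pi,\pi]$. We write $M^*t=\sup_n|M_nt|$ and use the same notation for measures.

The kernel $K_N^2$ is at most $C\min\{(N+1)^2,x^{-2}\}$, where $x$ is the distance from $u-v$ to $2\pi\mathbb Z$. The Hardy–Littlewood theorem therefore gives, for each integrable $t$,

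$$\int K_N^2(v,u)|t(v)|\,dv\le c(u)(N+1), \tag{3}$$

with $c(u)$ finite almost everywhere.

Let $\zeta_i=Y_{i+1}K_{N(i)}(U_i,u)-S_{N(i)}g(u)$. Conditioning on the whole noise and on $U_j$, $j<i$, we get from (1)

$$\zeta_i=\xi_i\,S_{N(i)}f(u)+e_i ,$$

where the $e_i$ are martingale differences. Apply (3) to $(\mu^2+E\xi_0^2)f$ and to $f$. This bounds both $Ee_i^2$ and $(S_{N(i)}f(u))^2$ by $c(u)(N(i)+1)$. Since $\{\xi_i\}$ has summable covariances,

$$E\Big(\sum_i a_i\zeta_i\Big)^2\le c(u)\sum_i a_i^2\,(N(i)+1) \tag{4}$$

for all finite sequences $\{a_i\}$. The centred summands of $\hat f$ satisfy the same bound.

Hence, if $N(n)/n\to0$, then $\hat g-M_ng$ and $\hat f-M_nf$ tend to zero in probability at almost every point. By Theorem A.1(iv), they do so almost surely if

$$\sum_n N(n)\,n^{-2}\log^2n<\infty. \tag{5}$$

For a summing sequence this proves consistency.

Suppose now that the sequence is not summing. Since $M_nt\to t$ for trigonometric polynomials, Banach's principle gives $t\in L_1$ with $M^*t=\infty$ on a set $B$ of positive measure. Passing to the positive or negative part, we may take $t\ge0$.

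Let $f$ be proportional to $1+t$ and let $m(u)=\sin u/f(u)$. Then $m$ is bounded, $Em(U_0)=0$, and $g(u)=\alpha\sin u$. At almost every $u\in B$ we have $\mu(u)\neq0$. Yet $\hat\mu(u)\to0$ in probability along a subsequence on which $|M_nf(u)|\to\infty$. We have proved the following.

**Theorem 1**

Let $N(n)/n\to0$.

(a) If $\{N(i)\}$ is summing, then for every system of § 2 with inputs in $[-\pi,\pi]$,

$$\hat\mu(u)\to\mu(u)\quad\text{in probability}$$

at almost every $u$ with $f(u)>0$. Under (5) the convergence is almost sure.

(b) If $\{N(i)\}$ is not summing, then convergence in probability fails on a set of positive measure for some positive density and some bounded characteristic.

## 4. Convergence of the trigonometric series algorithm

We now look for summing sequences, with no restriction on their growth. To cover the Hermite series as well, we first work on the real line.

For a function $\varphi(\omega)$, let $[\varphi]t$ be the function whose Fourier transform is $\varphi$ times that of $t$. Put

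$$T_\lambda t(u)=[1_{[-\lambda,\lambda]}]t(u)=\int\frac{\sin\lambda(u-v)}{\pi(u-v)}\,t(v)\,dv .$$

Let $0\le\lambda_1\le\lambda_2\le\cdots$ tend to infinity. For $R>0$, define

$$d_R(i)=\#\{1\le j\le i:\ \lambda_j>\lambda_i-R\}.$$

Thus $d_R(i)/i$ is the fraction of the first $i$ terms lying within $R$ of the last one.

Fix a non-increasing sequence of tolerances $\delta_i\ge0$. A cell $[lR,(l+1)R)$, $l=0,1,\dots$, is called *$\varepsilon$-crowded* if it contains some $\lambda_i$ with

$$d_R(i)/i>\max(\varepsilon,\delta_i).$$

Let $Q_\delta(\varepsilon)$ be the supremum over $R>0$ of the number of $\varepsilon$-crowded cells. When all $\delta_i$ vanish, we write $Q(\varepsilon)$.

We shall show that the condition

$$\sum_i\frac{\delta_i}i<\infty,\qquad \int_0^1\sqrt{Q_\delta(\varepsilon)}\,d\varepsilon<\infty \tag{6}$$

implies, for all $t\in L_1(\mathbb R)$ and $y>0$,

$$\Big|\Big\{u:\ \sup_n\Big|\frac1n\sum_{i=1}^nT_{\lambda_i}t(u)\Big|>y\Big\}\Big|\le \frac Cy\,\|t\|_1 . \tag{7}$$

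We may take $t$ real and $y=1$.

*Step 1: decomposition of the function.* Let $I$ run over the maximal dyadic intervals on which the mean of $|t|$ exceeds 1, and put $t_I=t1_I$. Then

$$\sum_I|I|\le\|t\|_1,\qquad \|t_I\|_1\le2|I|,$$

and $|t|\le1$ almost everywhere off these intervals. With each $I$ we associate

$$R=1/|I|,\qquad \chi_I(u)=\big(1+R^2(u-c_I)^2\big)^{-1},$$

where $c_I$ is the centre of $I$.

*Step 2: decomposition of the multiplier.* Fix a smooth even function $\psi$ with $0\le\psi\le1$, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $(-1,1)$.

For a given $R$, *mark* the cell $l=0$ and all $\frac12$-crowded cells. By (6), their number is bounded independently of $R$. Put

$$\Theta(\omega)=\prod_{l\in\mathbb Z:\ |l|\text{ marked}}\Big(1-\psi\Big(\frac{\omega-lR}{2R}\Big)\Big).$$

The function $\Theta$ is even and vanishes on $[(l-1)R,(l+1)R]$ for every marked $l$. It equals 1 outside a set of measure $CR$. At most four factors differ from 1 at any point, so $|\Theta'|\le C/R$ and $|\Theta''|\le C/R^2$.

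With $\psi_\pm(\omega)=\psi((\omega\mp\lambda_i)/R)$, write

$$1_{[-\lambda_i,\lambda_i]}=1_{[-\lambda_i,\lambda_i]}(1-\Theta)+1_{[-\lambda_i,\lambda_i]}\,\Theta\,(\psi_++\psi_-)+\rho, \tag{8}$$

where $\rho=1_{[-\lambda_i,\lambda_i]}\,\Theta\,(1-\psi_+-\psi_-)$.

If $\lambda_i<R$, the last two terms of (8) vanish. If $\lambda_i\ge R$, then $\rho$ vanishes near $\pm\lambda_i$ and is therefore smooth. Moreover, $|\rho''|\le C/R^2$, and $\rho''=0$ outside a set of measure $CR$. Lemma A.1 gives, uniformly in $i$,

$$|[\rho]t_I|\le C\chi_I\ \text{ outside }3I,\qquad |[1-\Theta]t_I|+|[\Theta\psi_+]t_I|\le C\chi_I\ \text{ everywhere}.$$

Define

$$t_0=t-\sum_It_I+\sum_I[1-\Theta]t_I,\qquad G_{I,i}=T_{\lambda_i}[\Theta\psi_+]t_I ,$$

where $\Theta$ and $\psi_+$ are those belonging to $I$. The term with $\psi_-$ is the complex conjugate of $G_{I,i}$. Hence, outside $\bigcup 3I$,

$$\Big|T_{\lambda_i}t-T_{\lambda_i}t_0-2\operatorname{Re}\sum_IG_{I,i}\Big|\le C\sum_I\chi_I . \tag{9}$$

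Summation over $I$ is legitimate because the multipliers in (8) are uniformly bounded and supported in $[-\lambda_i,\lambda_i]$, while $\sum\|t_I\|_1<\infty$.

By Lemma A.1, both $\|t_0\|_2^2$ and $\|\sum\chi_I\|_2^2$ are at most $C\|t\|_1$. By Theorem A.1(i), so is $\|\sup_\lambda|T_\lambda t_0|\|_2^2$. Also $|\bigcup3I|\le3\|t\|_1$. Therefore (7) will follow from (9) and Chebyshev's inequality once we prove

$$\Big\|\sup_n\Big|\frac1n\sum_{i=1}^n\sum_IG_{I,i}\Big|\,\Big\|_2^2\le C\|t\|_1 . \tag{10}$$

*Step 3: properties of $G_{I,i}$.* Since $T_{\lambda_i}$ is a contraction in $L_2$, Lemma A.1 gives, for any subfamily $\mathcal F$ of the intervals,

$$\Big\|\sum_{I\in\mathcal F}G_{I,i}\Big\|_2^2\le C\sum_{I\in\mathcal F}|I| . \tag{11}$$

The Fourier transform of $G_{I,i}$ is supported in $[\lambda_i-R,\lambda_i]$. If $\lambda_i$ lies in a marked cell, then $\Theta$ vanishes on this interval and $G_{I,i}=0$. We discard such pairs $(I,i)$. The others satisfy $\lambda_i\ge R$ and $d_R(i)/i\le\max(\frac12,\delta_i)$.

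Put $\lambda_j=0$ for $j\le0$. For every remaining pair and every integer $d\ge d_R(i)$,

$$[\lambda_i-R,\lambda_i]\subset[\lambda_{i-d},\lambda_i]. \tag{12}$$

*Step 4: summation.* Put a remaining pair in class 0 if $d_R(i)/i\le\delta_i$. Otherwise put it in the class $r\ge1$ for which

$$2^{-r-1}<d_R(i)/i\le2^{-r}.$$

Let $G_i^r$ be the sum of $G_{I,i}$ over those $I$ for which $(I,i)$ has class $r$, and let

$$V_{k,r}=2^{-k}\max_{2^k\le n<2^{k+1}}\Big|\sum_{i=2^k}^nG_i^r\Big| .$$

Splitting $[1,n]$ into dyadic blocks shows that the supremum in (10) is at most

$$2\sum_{r\ge0}\Big(\sum_{k\ge0}V_{k,r}^2\Big)^{1/2}. \tag{13}$$

For class 0, use (11), (12) and Lemma A.2 with $d=\lfloor2^{k+1}\delta_{2^k}\rfloor$. If $d=0$, the block contains no pairs of this class. We obtain

$$\sum_k\|V_{k,0}\|_2^2\le C\sum_k\delta_{2^k}\sum_I|I|\le C\|t\|_1 .$$

For $r\ge1$, the same argument with $d=\lfloor2^{k+1-r}\rfloor$ gives

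$$\sum_k\|V_{k,r}\|_2^2\le C2^{-r}\sum_I|I|\sum_{i:\ (I,i)\text{ has class }r}\frac1i . \tag{14}$$

Fix $I$. The $\lambda_i$ occurring in the inner sum lie in at most $Q_\delta(2^{-r-1})$ cells. Let $i_0$ and $i_1$ be the first and last of these indices in one cell. Then

$$i_1-i_0+1\le d_R(i_1)\le2^{-r}i_1 .$$

Thus $i_0>i_1/2$, and the cell contributes at most $2^{1-r}$ to the inner sum. The right side of (14) is consequently at most $C4^{-r}Q_\delta(2^{-r-1})\|t\|_1$.

Since $Q_\delta$ is non-increasing,

$$\sum_{r\ge1}2^{-r}\sqrt{Q_\delta(2^{-r-1})}\le4\int_0^1\sqrt{Q_\delta(\varepsilon)}\,d\varepsilon .$$

Minkowski's inequality applied to (13) now proves (10), and with it (7).

Functions with smooth, compactly supported Fourier transforms are dense in $L_1(\mathbb R)$, and $T_\lambda$ fixes each of them for large $\lambda$. Hence (7) yields

$$\frac1n\sum_{i=1}^nT_{\lambda_i}t\to t\quad\text{almost everywhere, for every }t\in L_1(\mathbb R). \tag{15}$$

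If $t$ vanishes outside $[-\pi,\pi]$, the Riemann–Lebesgue lemma gives $S_Nt(u)-T_Nt(u)\to0$ for $|u|<\pi$. So (6), with $\lambda_i=N(i)$, makes $\{N(i)\}$ summing.

*A necessary condition.* Let $\lambda_i=N(i)$, and suppose that $Q(\varepsilon)=\infty$ for some $\varepsilon>0$. As the orders are integers, all $R\le1$ give the same number of crowded cells. Take every second crowded cell. For any $J$, this gives $R\ge1$ and indices $n_1<\dots<n_J$ with

$$d_R(n_j)>\varepsilon n_j,\qquad N(n_{j+1})-N(n_j)\ge R .$$

For $n=n_j$ and $d=d_R(n)$, the operator $nM_n-(n-d)M_{n-d}$ is the sum of $d$ partial sums whose orders lie within $R$ of $N(n)$. For a probability measure $\nu$ we have $|S_N\nu-S_{N'}\nu|\le|N-N'|/\pi$. Therefore

$$|S_{N(n_j)}\nu|\le\frac2\varepsilon M^*\nu+\frac R\pi . \tag{16}$$

Fix a large integer $W$. Let $v_1,\dots,v_W$ be independent, with $v_l$ uniform on $[(l-1)/(RW),\,l/(RW)]$. Let $\nu$ put mass $1/W$ at each of them. For $u\in[0,1/R]$, consider the points

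$$z_j=\big((N(n_j)+\tfrac12)(u-v_l)\big)_{l\le W}\in(\mathbb R/2\pi\mathbb Z)^W .$$

For a non-zero $k\in\mathbb Z^W$ and $j\ne j'$, integration in one coordinate gives $|Ee^{\mathrm i k\cdot(z_j-z_{j'})}|\le2W/|j-j'|$. Hence

$$E\Big|\frac1J\sum_je^{\mathrm i k\cdot z_j}\Big|^2\le\frac{1+4W(1+\log J)}J .$$

Approximate a continuous bump by trigonometric polynomials. It follows that any fixed non-empty open subset of the torus contains some $z_j$ with probability tending to 1 as $J\to\infty$, uniformly in $u$, $R$ and the indices.

Apply this to the $2^W$ sets on which the sines of all coordinates have prescribed signs and exceed $\frac12$ in modulus. For large $J$, with probability at least $\frac12$, some $j$ satisfies

$$S_{N(n_j)}\nu(u)\ge\frac1{2\pi W}\sum_l\frac1{|u-v_l|}\ge\frac R{2\pi}\log\frac W2 .$$

By Fubini's theorem and (16), some realization of $\nu$ has

$$M^*\nu\ge\frac{\varepsilon R}{4\pi}\Big(\log\frac W2-2\Big)$$

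on a set of measure at least $1/(2R)$. Since $W$ is arbitrary, Theorem A.1(ii) shows that the sequence is not summing. We thus have the main theorem.

**Theorem 2**

Let $\lambda_i=N(i)$.

(a) If $\int_0^1\sqrt{Q(\varepsilon)}\,d\varepsilon<\infty$, or more generally if (6) holds, then $\{N(i)\}$ is summing.

(b) If $\{N(i)\}$ is summing, then $Q(\varepsilon)<\infty$ for every $\varepsilon>0$.

We now check the condition for convex sequences. Let $\{L(j)\}$ be a non-decreasing unbounded sequence of non-negative integers with non-decreasing differences. Let $N(i)=L(\lceil i^a\rceil)$, where $0<a\le1$.

Suppose that $d_R(i)>\varepsilon i$ and $i^a\ge4/(a\varepsilon)$. Then $i'=i-d_R(i)+1$ is at most $(1-\varepsilon/2)i$. For $j=\lceil i^a\rceil$ and $j'=\lceil (i')^a\rceil$ we get

$$j-j'\ge\tfrac12a\varepsilon\, i^a-1\ge\tfrac14a\varepsilon(j-1).$$

By convexity,

$$N(i)-N(i')\ge\tfrac14a\varepsilon\,\big(N(i)-N(1)\big). \tag{17}$$

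The left side is less than $R$, so $N(i)-N(1)<4R/(a\varepsilon)$. Such orders occupy $O(1/\varepsilon)$ cells. The indices with $i^a<4/(a\varepsilon)$ produce only $O(1/\varepsilon)$ distinct orders. Hence $Q(\varepsilon)=O(1/\varepsilon)$.

Suppose instead that $N(i+1)\ge(1+a/i)N(i)$ for all $i$. If $d_R(i)>\varepsilon i$ and $i\ge2/\varepsilon$, then $N(i)\ge(1+a\varepsilon/2)N(i')$. This again gives (17), and so $Q(\varepsilon)=O(1/\varepsilon)$.

**Theorem 3**

For every convex, non-decreasing, unbounded sequence of non-negative integers and every $t\in L_1[-\pi,\pi]$,

$$\frac1n\sum_{i=1}^nS_{N(i)}t\to t\quad\text{almost everywhere}.$$

For $0<a\le1$, the same holds if $N(i)=L(\lceil i^a\rceil)$ with $L$ such a convex sequence, or if $N(i+1)\ge(1+a/i)N(i)$ for all $i$.

The last case contains the lacunary sequences. In the second case, any convex list of orders of polynomial growth satisfies (5) once $a$ is small. Algorithm (2) is then strongly consistent almost everywhere for every input density.

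## 5. The Hermite series algorithm

Now let $f$ be any density on the real line. Let $h_k$ be the orthonormal Hermite functions. In (2), and in the definitions of $S_N$ and $M_n$, take

$$K_N(v,u)=\sum_{k=0}^Nh_k(v)h_k(u).$$

Two known facts are needed, each for $t\in L_1(\mathbb R)$. First,

$$S_Nt(u)-T_{\sqrt{2N}}\,t(u)\to0\quad\text{for every }u .$$

This is the equiconvergence theorem of Szegő (1959, Theorem 9.1.6), applied to $t(v)e^{v^2/2}$ and combined with the Riemann–Lebesgue lemma. Second, (3) holds with $(N+1)^{1/2}$ in place of $N+1$ (Greblicki and Pawlak 1985, Lemma 4).

By the first fact, (15) with $\lambda_i=\sqrt{2N(i)}$ gives convergence of the Hermite means. By the second, (4) holds with $(N(i)+1)^{1/2}$.

For the sequences of Theorem 3, the derivation of (17) used only the size of $i$ and the inequality $i'\le(1-\varepsilon/2)i$. We have

$$\lambda_i^2-\lambda_{i'}^2\le2\lambda_i(\lambda_i-\lambda_{i'}),\qquad \lambda_i^2-\lambda_1^2\ge\lambda_i(\lambda_i-\lambda_1).$$

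So (17) yields $\lambda_i-\lambda_{i'}\ge\frac18a\varepsilon(\lambda_i-\lambda_1)$, and once more $Q(\varepsilon)=O(1/\varepsilon)$.

**Theorem 4**

Let $\lambda_i=\sqrt{2N(i)}$ satisfy (6). This holds for every sequence of Theorem 3, and in particular for every convex one. Then the Hermite means $M_nt$ converge to $t$ almost everywhere for every $t\in L_1(\mathbb R)$.

If also $N(n)^{1/2}/n\to0$, then for every system of § 2 we have $\hat\mu(u)\to\mu(u)$ in probability at almost every $u$ with $f(u)>0$. The convergence is almost sure if $\sum_nN(n)^{1/2}n^{-2}\log^2n<\infty$.

## 6. Examples

We return to the trigonometric series.

*Convexity cannot be replaced by strict monotonicity.* Let $N(i)=i+4^k$ for $2^k\le i<2^{k+1}$, so that $N(i)$ is of order $i^2$. Take $R=2^K$. For $K/2<k\le K$, the last index $i$ of the $k$th block has $d_R(i)>i/2$. The corresponding orders lie in different cells. Thus $Q(\frac12)=\infty$, and the sequence is not summing.

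*Slow growth is harmful.* Suppose that $N(2i)/N(i)\to1$, and fix $J$. Let $R$ be large, let $1\le l\le J$, and take the first $i$ with $N(i)\ge lR$. Then $N(i)<(l+1)R$ and $N(i)-N(\lceil i/2\rceil)<R$. Hence $Q(\frac12)\ge J$, and no such sequence is summing.

*Perturbed powers.* Let $\gamma>0$, and let $\{\delta_i\}$ be non-increasing with $0<\delta_i\le1$ and $\delta_ii^\gamma\to\infty$. Consider sequences with

$$N(i)=i^\gamma\big(1+O(\delta_i)\big). \tag{18}$$

For $j=\max(i-d_R(i)+1,\lceil i/2\rceil)$ we have $N(i)-N(j)<R$ and $i-j\ge(d_R(i)-1)/2$. It follows from (18) that

$$d_R(i)/i\le C_0\big(Ri^{-\gamma}+\delta_{\lceil i/2\rceil}+1/i\big). \tag{19}$$

Use the tolerances $\delta_i'=2C_0(\delta_{\lceil i/2\rceil}+1/i)$. If $d_R(i)/i>\max(\varepsilon,\delta_i')$, then (19) forces $N(i)\le CR/\varepsilon$. So $Q_{\delta'}(\varepsilon)=O(1/\varepsilon)$, and the sequence is summing whenever $\sum\delta_i/i<\infty$.

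Now let $\sum\delta_i/i=\infty$. We construct a sequence (18) that is not summing. Put

$$\eta_k=\delta_{2^{k+1}},\qquad P_k=\min(1,2^\gamma-1)\,\eta_k2^{k\gamma}.$$

Then $\sum\eta_k=\infty$ and $P_k\to\infty$. For all large $k$ we shall choose integers $p_k\in[P_k/2,P_k]$ and $s_k\in[0,2^{k\gamma}]$. For $2^k<i\le2^{k+1}$, let $N(i)$ be the point of

$$(s_k+p_k\mathbb Z)\cap[2^{k\gamma},2^{(k+1)\gamma}]$$

nearest to $i^\gamma$, the smaller one in case of a tie. Set the initial terms equal to zero. The sequence is non-decreasing and satisfies (18). In the $k$th block, $N(i)=s_k+jp_k$ with $0\le j\le C/\eta_k$.

Fix $K$. Normalize the function of Theorem A.1(iii), and move its mass to the nearest points of a fine grid $(2\pi/q)\mathbb Z$. This gives a real measure $\nu$ on the grid with $\|\nu\|\le1$, an integer $s^*$, and a set $B$ of measure greater than 2 on which

$$\max_{0\le s\le s^*}|S_s\nu|>K .$$

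We may take $B$ at a positive distance from the grid.

Let $\langle x\rangle$ be the distance from $x$ to the integers. If $q$ divides $p$, the formula for $K_N$ gives

$$|S_{s+jp}\nu(u)-S_s\nu(u)|\le C_\nu\, j\,\langle pu/2\pi\rangle,\qquad u\in B .$$

Put $E_k=\{u:\langle p_ku/2\pi\rangle\le\theta\eta_k\}$, where $\theta\le\frac12$ is a sufficiently small positive number depending on $C_\nu$. If $q$ divides $p_k$, then

$$|2M_{2^{k+1}}\nu-M_{2^k}\nu-S_{s_k}\nu|\le1\quad\text{on }B\cap E_k . \tag{20}$$

Let $P$ be normalized Lebesgue measure on the circle. The set $E_k$ consists of $p_k$ arcs, and $P(E_k)=2\theta\eta_k$. An arc of measure $\ell$ meets $E_{k'}$ in measure at most $2\theta\eta_{k'}(\ell+1/p_{k'})$. Hence, for $k<k'$,

$$P(E_k\cap E_{k'})\le P(E_k)P(E_{k'})+4\theta\eta_k2^{-(k'-k)\gamma}.$$

For a run of consecutive $k$, the variance of $\sum 1_{E_k}$ is thus at most a constant times its mean. By Chebyshev's inequality, a long enough run covers all but an arbitrarily small part of the circle.

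Assign a separate late run to each $s\le s^*$. On it take $s_k=s$ and $p_k$ divisible by $q$. By (20), $3M^*\nu\ge K-1$ on a set of measure at least 1.

Repeat this for $K=1,2,\dots$ on later and later runs, and choose the unused $p_k$, $s_k$ arbitrarily. By Theorem A.1(ii), the resulting sequence is not summing.

**Theorem 5**

Let $\gamma>0$, and let $\{\delta_i\}$ be non-increasing with $0<\delta_i\le1$ and $\delta_ii^\gamma\to\infty$. All non-decreasing sequences of non-negative integers satisfying (18) are summing if and only if $\sum_i\delta_i/i<\infty$.

Finally, take $\delta_i=1/\log(i+2)$ in the construction. By (19), $d_R(i)>\varepsilon i$ forces either $N(i)\le CR/\varepsilon$ or $\log i\le C/\varepsilon$. The $k$th block has $O(k)$ distinct orders, so $Q(\varepsilon)=O(\varepsilon^{-2})$. The exponent in Theorem 2(a) is therefore sharp.

## 7. Final remarks

The on-line algorithm keeps the pointwise rate found by Greblicki (1989). Suppose that $f$ and $g$ belong to the periodic Sobolev class with $q\ge1$ square integrable derivatives. Their partial sums then converge uniformly at the rate $O(N^{1/2-q})$. For $N(i)=\lceil i^{1/(2q)}\rceil$, averaging this bound and using (4) gives

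$$\hat\mu(u)-\mu(u)=O\big(n^{-(2q-1)/(4q)}\big)\quad\text{in probability}$$

at almost every $u$ with $f(u)>0$.

For this particular sequence, the summing property also follows from the classical strong summability theorem (Zygmund 1959). That theorem does not control sparse sets of orders, which Theorems 2 to 5 allow.

The two conditions of Theorem 2 do not coincide. Zalcwasser's question is settled here for convex sequences, but a single criterion for all non-decreasing sequences is not obtained.

## Appendix

**Theorem A.1**

The following results are known.

(i) (Carleson 1966, Hunt 1968; for the real line, see Grafakos 2014.) For $t\in L_2(\mathbb R)$, $\|\sup_\lambda|T_\lambda t|\|_2\le C\|t\|_2$.

(ii) (Stein 1961.) If $M_nt$ converges almost everywhere for every $t\in L_1[-\pi,\pi]$, then $|\{M^*\nu>y\}|\le C\|\nu\|/y$ for all finite measures $\nu$ on the circle and all $y>0$.

(iii) (Kolmogorov 1923.) There is a real $t\in L_1[-\pi,\pi]$ with $\sup_N|S_Nt|=\infty$ almost everywhere.

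(iv) If $E(\sum a_i\zeta_i)^2\le\sum a_i^2w_i$ for all finite sequences $\{a_i\}$, and $\sum w_ii^{-2}\log^2i<\infty$, then $n^{-1}\sum_{i\le n}\zeta_i\to0$ almost surely.

**Remark A.1**

Stein's theorem is stated for functions. To pass to a measure, apply it to the Fejér means of $\nu$, taking finitely many $n$ at a time. Part (iv) is the Rademacher–Menshov theorem for quasi-orthogonal systems (Kac *et al.* 1948), followed by Kronecker's lemma.

**Lemma A.1**

Let $t_I$, $R$ and $\chi_I$ be as in § 4.

(a) Let $\varphi$ be smooth and compactly supported, with $\int|\varphi''|\le C/R$. Then $|[\varphi]t_I|\le C\chi_I$ outside $3I$. If also $\int|\varphi|\le CR$, the bound holds everywhere.

(b) For any family of disjoint intervals, $\|\sum\chi_I\|_2^2\le C\sum|I|$.

*Proof.* Two integrations by parts bound the convolution kernel of $[\varphi]$ at $v$ by $C/(Rv^2)$. The second hypothesis also bounds it by $CR$. Since $\|t_I\|_1\le2/R$, part (a) follows.

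For (b), let $w\ge0$ and let $w^*$ be its Hardy–Littlewood maximal function. Then $\int w\chi_I\le C\int_Iw^*$, so

$$\int w\sum\chi_I\le C\Big(\sum|I|\Big)^{1/2}\|w^*\|_2\le C\Big(\sum|I|\Big)^{1/2}\|w\|_2 .$$

Duality completes the proof. ∎

**Lemma A.2**

Let $d\ge1$ be an integer, and put $\lambda_j=0$ for $j\le0$. Let $G_i\in L_2(\mathbb R)$, with only finitely many non-zero, and let the Fourier transform of $G_i$ be supported in $[\lambda_{i-d},\lambda_i]$. Then

$$\Big\|\sup_n\Big|\sum_{i\le n}G_i\Big|\,\Big\|_2^2\le Cd\sum_i\|G_i\|_2^2 .$$

*Proof.* For each residue $s$ modulo $d$, let $F_s=\sum_{i\equiv s}G_i$. Its terms have Fourier transforms in successive non-overlapping intervals of the positive half-line. Hence $\|F_s\|_2^2=\sum_{i\equiv s}\|G_i\|_2^2$, and every partial sum of $F_s$ has the form $T_\lambda F_s$. By Theorem A.1(i), the norm of the supremum is at most $C\sum_s\|F_s\|_2$. The Cauchy–Schwarz inequality completes the proof. ∎

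## References

[1] Belinsky, E. S., 1997, *Proc. Amer. Math. Soc.*, **125**, 3689.

[2] Carleson, L., 1966, *Acta Math.*, **116**, 135.

[3] Fefferman, C., 1970, *Acta Math.*, **124**, 9.

[4] Gabdullin, M. R., 2026, Further results on everywhere divergent Fourier series. arXiv:2612.06220.

[5] Gát, G., 2019, *Constr. Approx.*, **49**, 59; arXiv:1805.05366.

[6] Grafakos, L., 2014, *Modern Fourier Analysis*, third edition (New York: Springer), Chapter 6.

[7] Greblicki, W., 1989, *Int. J. Systems Sci.*, **20**, 2355.

[8] Greblicki, W., and Pawlak, M., 1985, *Ann. Inst. Statist. Math.*, **37**, 443.

[9] Hunt, R. A., 1968, On the convergence of Fourier series. *Orthogonal Expansions and their Continuous Analogues* (Carbondale: Southern Illinois University Press), pp. 235–255.

[10] Kac, M., Salem, R., and Zygmund, A., 1948, *Trans. Amer. Math. Soc.*, **63**, 235.

[11] Kahane, J.-P., 1985, *Some Random Series of Functions*, second edition (Cambridge University Press).

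[12] Kolmogorov, A. N., 1923, *Fund. Math.*, **4**, 324.

[13] Konyagin, S. V., 2005, *Proc. Steklov Inst. Math.*, suppl. 2, S167.

[14] Nazarov, F., Oberlin, R., and Thiele, C., 2010, *Math. Res. Lett.*, **17**, 529.

[15] OpenAI, 2026, Almost-everywhere Fourier convergence in $L\log L$. Preprint.

[16] Rutkowski, L., 1980, *I.E.E.E. Trans. Syst. Man Cybern.*, **10**, 918.

[17] Stein, E. M., 1961, *Ann. Math.*, **74**, 140.

[18] Szegő, G., 1959, *Orthogonal Polynomials* (Providence, RI: American Mathematical Society).

[19] Zalcwasser, Z., 1936, *Studia Math.*, **6**, 82.

[20] Zygmund, A., 1959, *Trigonometric Series* (Cambridge University Press).
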